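\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{Exceptional Sample Sizes in Self-normalization\\ for Spectral Density Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted sum of the periodogram over the Fourier frequencies is known to have a pivotal limit after self-normalization, under conditions that make the weight and the spectral density H\"older continuous of order above $1/2$. We determine how far this smoothness can be lowered. Consider a centered stationary Gaussian process with spectral density of H\"older order $\alpha$ and an even weight of H\"older order $\beta$, whose product does not vanish identically. The limit is guaranteed along all sample sizes if and only if $\beta>1/2$. It is guaranteed along a set of sample sizes of density one if and only if $\beta>1/4$ and $\alpha+\beta>1/2$. In this range, for $\beta\le1/2$, at most $x^{1/(2\beta)-1+o(1)}$ sample sizes up to $x$ must be excluded, and the exponent is sharp. For $\beta=1/4$ we construct a positive weight for which the limit fails along every subsequence, even for white noise. The same thresholds, now for a positive spectral density, govern the discrete Whittle estimator of a scale parameter. The proofs rest on sharp bounds for Riemann sums with a varying number of nodes.
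\end{abstract}

\section{Introduction}

Autocovariances, band powers and the estimating equations of Whittle's method all involve integrals
\begin{equation}\label{eq:Phi}
\Phi=\int_{-\pi}^{\pi}w(\lambda)f(\lambda)\dd\lambda
\end{equation}
of a spectral density $f$ against a weight $w$. From $N$ observations, $\Phi$ is usually estimated by summing the weighted periodogram over the Fourier frequencies $\lambda_j=2\pi j/N$. Central limit theorems for such sums are classical; see Hannan (1973) and Brockwell and Davis (1991, Section~10.8). Giraitis and Koul (2013, Theorem~3.1) allow very general weights when the sum is centered at its expectation. To center it by means of the values $f(\lambda_j)$, they assume that $f$ is H\"older continuous of order above $1/2$. Dette and K\"uhnert (2026, Theorem~2.1) apply self-normalization (Lobato, 2001; Shao, 2010) to a sequential version of the sum and obtain a pivotal limit for Gaussian linear processes. They need $w$ to have H\"older order above $1/2$, and their summability condition gives $f$ the same property. If the periodogram is integrated over all frequencies, the smoothness of $w$ and $f$ can be traded against each other (see, e.g., Ginovyan, 2011). For the sum, order above $1/2$ is what the elementary bound on the Riemann-sum error demands.

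This article determines the range of H\"older orders in which the pivotal limit of Dette and K\"uhnert holds for Gaussian processes. Their condition on $w$ is necessary if the limit is to hold for all sample sizes. Below order $1/2$, however, the answer depends on the arithmetic of $N$. Let $w$ have order $\beta\in(1/4,1/2]$, and let $f$ have order above $1/2-\beta$. Then the limit holds outside a sparse set of sample sizes, whose growth exponent is at most $1/(2\beta)-1$. Conversely, any prescribed set with a smaller exponent is exceptional for some weight, and along it the coverage of the confidence interval tends to zero. At order $1/4$ the picture changes abruptly. A modulus of continuity $o(\delta^{1/4})$ still gives the limit for almost all $N$, whereas $O(\delta^{1/4})$ allows it to fail along every subsequence. Rough weights arise naturally in Whittle estimation, where $w=1/f$, and there we obtain the same thresholds for the smoothness of $f$.

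The reason is that the Fourier grids of the sample sizes in $(M,2M]$ together contain about $M^2$ points, the Farey fractions. We show that, for $\beta<1/2$, the worst-case Riemann-sum error averaged over these grids has the exact order $M^{-2\beta}$. The closest results we know concern quadrature with a random number of nodes, an idea of Bakhvalov (1961). Kritzer et al.\ (2019) and Nuyens and Wilkes (2023) obtain nearly the rate $M^{-\beta-1/2}$ for Sobolev smoothness $\beta$, but for $\beta\le1/2$ they add a random shift of the grid. Fourier frequencies are not shifted, and our bounds show that this changes the rate. We borrow two devices from metric number theory: second moments expressed through greatest common divisors (G\'al, 1949; see Aistleitner, 2013), and the count of close pairs of fractions used by Duffin and Schaeffer (1941).

Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} comments on their scope. Section~\ref{sec:proofs} contains the proofs, and Appendix~\ref{sec:aux} two elementary lemmas.

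\section{Results}\label{sec:results}

For $\beta\in(0,1)$, let $\C^\beta$ be the class of real, even, $2\pi$-periodic functions $g$ with
\[
[g]_\beta:=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\beta}<\infty .
\]
Let $\C_0^\beta$ be the subclass with modulus of continuity $o(\delta^\beta)$. We observe $X_1,\dots,X_N$ from a real, centered, stationary Gaussian process with spectral density $f$, and assume throughout that
\begin{equation}\label{eq:ass}
f\in\C^\alpha,\qquad w\in\C^\beta,\qquad \alpha,\beta\in(0,1),\qquad
\tau^2:=4\pi\int_{-\pi}^\pi w^2(\lambda)f^2(\lambda)\dd\lambda>0 .
\end{equation}
For $s\in\mathbb D=[1/2,1]$, the sequential periodogram and the estimator of Dette and K\"uhnert (2026) are
\[
I_N^s(\lambda)=\frac1{2\pi sN}\bigg|\sum_{k=1}^{\lfloor sN\rfloor}X_ke^{-\mathrm ik\lambda}\bigg|^2,
\qquad
\Phi_N(s)=\frac{4\pi}N\sum_{j=1}^{\lfloor N/2\rfloor}w(\lambda_j)I_N^s(\lambda_j).
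\]
With a standard Brownian motion $\mathbb B$, the self-normalized statistic and the pivot are
\[
T_N=\frac{\Phi_N(1)-\Phi}{\big(\int_{\mathbb D}(\Phi_N(s)-\Phi_N(1))^2\dd s\big)^{1/2}},
\qquad
W=\frac{\mathbb B(1)}{V},\quad V^2=\int_{\mathbb D}\Big(\frac{\mathbb B(s)}s-\mathbb B(1)\Big)^2\dd s .
\]
If the denominator of $T_N$ vanishes, $T_N$ is $\pm\infty$ or $0$ according to the sign of the numerator.

We call an infinite set $A\subset\N$ \emph{regular} for $(f,w)$ if $T_N\dto W$ as $N\to\infty$ in $A$. We call it \emph{singular} if none of its infinite subsets is regular. We write $A(x)=|A\cap[1,x]|$, and density means $\lim_{x\to\infty}A(x)/x$.

\subsection{Regular and singular sample sizes}

Regularity depends only on the bias
\[
b_N=\frac{2\pi}N\sum_{j=0}^{N-1}w(\lambda_j)\,\Exp I_N^1(\lambda_j)-\Phi ,
\]
in the following sense.

\begin{proposition}\label{prop:criterion}
Assume \eqref{eq:ass}.
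\begin{itemize}
\item[\rm(a)] $\sqrt N(\Phi_N(1)-\Phi-b_N)\dto\mathcal N(0,\tau^2)$, and $\sqrt Nb_N\to0$ along every regular set.
\item[\rm(b)] Let $\alpha+\beta>1/2$. Then, in $\ell^\infty(\mathbb D)$,
\begin{equation}\label{eq:fclt}
\big\{\sqrt N(\Phi_N(s)-\Phi-b_N)\big\}_{s\in\mathbb D}\dto\{\tau\,\mathbb B(s)/s\}_{s\in\mathbb D}.
\end{equation}
An infinite set is regular if and only if $\sqrt Nb_N\to0$ along it. Along a singular set, $\limsup\Prob(|T_N|\le q)<\Prob(|W|\le q)$ for every $q>0$. Along a set on which $\sqrt N|b_N|\to\infty$, we have $|T_N|\to\infty$ in probability.
\end{itemize}
\end{proposition}

The centering in \eqref{eq:fclt} does not depend on $s$, so the self-normalizer cannot detect it. Our two main theorems describe the sets on which it matters. Put
\[
\kappa(\beta)=\frac1{2\beta}-1 ,
\]
which increases from $0$ to $1$ as $\beta$ decreases from $1/2$ to $1/4$.

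\begin{theorem}\label{thm:upper}
Assume \eqref{eq:ass} and $\alpha+\beta>1/2$.
\begin{itemize}
\item[\rm(a)] If $\beta>1/2$, then $\N$ is regular.
\item[\rm(b)] If $1/4<\beta\le1/2$, there is a set $E$ such that $\N\setminus E$ is regular and
\[
E(x)=O\big(x^{\kappa(\beta)+\epsilon}\big)\qquad\text{for every }\epsilon>0 .
\]
If $1/4<\beta<1/2$, every singular set $A$ of primes satisfies $A(x)=O(x^{\kappa(\beta)})$.
\item[\rm(c)] If $\beta=1/4$ and $w\in\C_0^{1/4}$, there is a regular set of density one.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $(X_k)$ be Gaussian white noise with unit variance, and let $A\subset\N$ be infinite. In each of the following cases, the stated class contains a weight with $1/2\le w\le3/2$ for which $A$ is singular:
\begin{itemize}
\item[\rm(a)] the class is $\C^{1/4}$, and $A=\N$;
\item[\rm(b)] the class is $\C_0^{1/4}$, and $A$ has density zero;
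\item[\rm(c)] the class is $\C^\beta$ with $0<\beta<1/2$, and $A(x)=O(x^{\kappa(\beta)-\epsilon})$ for some $\epsilon>0$;
\item[\rm(d)] the class is $\C^\beta$ with $1/4<\beta<1/2$, and $A$ is a set of primes with $A(x)=O(x^{\kappa(\beta)})$;
\item[\rm(e)] the class is $\C^{1/2}$, and $A=\{2,4,8,\dots\}$.
\end{itemize}
In cases {\rm(b)} and {\rm(c)}, the weight can be chosen so that $|T_N|\to\infty$ in probability along $A$.
\end{theorem}

These examples satisfy every assumption of Dette and K\"uhnert (2026, Theorem~2.1) except for the H\"older order of $w$. A regular set and a singular set have finite intersection. For $1/4<\beta<1/2$ there are sets of primes with $A(x)\asymp x^{\kappa(\beta)}$, so (d) shows that the exponent in Theorem~\ref{thm:upper}(b) is attained. For $\beta<1/4$, case (c) allows $A=\N$. The self-normalized confidence interval then has limiting coverage zero along the whole sequence of sample sizes.

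Together with one further example, the theorems give a complete classification of the H\"older orders.

\begin{corollary}\label{cor:class}
Fix $\alpha,\beta\in(0,1)$ and consider all pairs $(f,w)$ satisfying \eqref{eq:ass}.
\begin{itemize}
\item[\rm(a)] $\N$ is regular for every pair if and only if $\beta>1/2$.
\item[\rm(b)] Every pair has a regular set of density one if and only if $\beta>1/4$ and $\alpha+\beta>1/2$.
\item[\rm(c)] Let $1/4<\beta<1/2$ and $\alpha+\beta>1/2$. An infinite set $A$ of primes is singular for some pair if and only if $A(x)=O(x^{\kappa(\beta)})$.
\item[\rm(d)] Let $\beta=1/4<\alpha$. An infinite set is singular for some pair with $w\in\C_0^{1/4}$ if and only if it has density zero.
\end{itemize}
\end{corollary}

\subsection{Whittle's estimator}

Let $f$ be positive and take $w=1/f$. Then $\Phi_N(1)/(2\pi)$ equals
\[
S_N=\frac2N\sum_{j=1}^{\lfloor N/2\rfloor}\frac{I_N^1(\lambda_j)}{f(\lambda_j)} .
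\]
If $f=\sigma^2f_0$ with $f_0$ known, $\sigma^2S_N$ is the discrete Whittle estimator of $\sigma^2$, up to a factor $1+O(1/N)$. The usual limit is
\begin{equation}\label{eq:whittle}
\sqrt N(S_N-1)\dto\mathcal N(0,2).
\end{equation}
For $\alpha>1/2$ it holds along all sample sizes, by Theorem~\ref{thm:upper}(a) and Proposition~\ref{prop:criterion}(a); compare Giraitis and Koul (2013, Theorem~3.1).

\begin{corollary}\label{cor:whittle}
\begin{itemize}
\item[\rm(a)] Let $1/4<\alpha\le1/2$. For every positive $f\in\C^\alpha$, \eqref{eq:whittle} holds outside a set $E$ with $E(x)=O(x^{\kappa(\alpha)+\epsilon})$ for every $\epsilon>0$.
\item[\rm(b)] For each such $\alpha$, there are a positive $f\in\C^\alpha$ and an infinite set $A$ with $\liminf_{x\to\infty} A(x)/x^{\kappa(\alpha)}>0$ such that \eqref{eq:whittle} fails along every infinite subset of $A$.
\item[\rm(c)] There is a positive $f\in\C^{1/4}$ for which \eqref{eq:whittle} fails along every infinite set.
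\end{itemize}
\end{corollary}

\subsection{Riemann sums}

The results above rest on two deterministic statements about
\[
R_N(g)=\frac1N\sum_{j=0}^{N-1}g(\lambda_j)-\frac1{2\pi}\int_{-\pi}^\pi g(\lambda)\dd\lambda .
\]
Let $D(n)$ be the number of divisors of $n$, and let $\theta(n)=\varphi(n)/n$ with Euler's function $\varphi$.

\begin{proposition}\label{prop:upper}
Let $0<\beta<1/2$. There is a constant $C_\beta$ such that, for all $g\in\C^\beta$, $M\in\N$ and non-empty sets $A$ of integers in $(M,2M]$,
\begin{align}
\frac1{|A|}\sum_{N\in A}|R_N(g)|&\le C_\beta[g]_\beta\bigg(\frac{\max_{N\in A}D(N)}{|A|\,M}\bigg)^{\beta},\label{eq:subset}\\
\frac1M\sum_{M<N\le2M}|R_N(g)|&\le C_\beta[g]_\beta\,M^{-2\beta}.\label{eq:block}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $0<\beta<1$, and let $A\subset\N$ be infinite.
\begin{itemize}
\item[\rm(a)] There is $g\in\C^\beta$ with $|R_N(g)|\ge\theta(N)^{1+\beta}\big(\sum_{n\in A,\,n\le N}n\big)^{-\beta}$ for all $N\in A$.
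\item[\rm(b)] There is $g\in\C^\beta$ with $|R_N(g)|\ge N^{-2\beta}$ for all $N\in\N$.
\item[\rm(c)] If $A$ has density zero, there is $g\in\C_0^\beta$ with $N^{2\beta}|R_N(g)|\to\infty$ along $A$.
\end{itemize}
\end{proposition}

Thus the average bound \eqref{eq:block} is attained by a single function at every $N$. The absence of logarithms in both directions is what settles the critical order $1/4$.

\begin{remark}\label{rem:smooth}
\begin{itemize}
\item[\rm(a)] The exceptional sample sizes come from evaluating $w$ at grid points. If $w$ is replaced in $\Phi_N(s)$ by its Fej\'er mean of order $N$, then $T_N\dto W$ along all sample sizes whenever \eqref{eq:ass} holds and $\alpha+\beta>1/2$; see Step~5 of Section~\ref{sec:p1}.
\item[\rm(b)] No estimator that evaluates $w$ only at the Fourier frequencies of the sample sizes $n\le N$ has error $o_{\Prob}(N^{-2\beta})$ uniformly over a ball in $\C^\beta$. This follows from the standard fooling-function argument. These frequencies form a set $\mathcal F$ of at most $N^2$ points modulo $2\pi$, so $g=\operatorname{dist}(\cdot,\mathcal F)^\beta$ has $[g]_\beta\le1$ and integral at least $cN^{-2\beta}$. For white noise, the estimator cannot distinguish the weights $1$ and $1+g$.
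\end{itemize}
\end{remark}

\section{Discussion}\label{sec:discussion}

For Gaussian processes, the order $1/2$ required of the weight by Dette and K\"uhnert (2026) is sharp for convergence along all sample sizes. For almost all sample sizes the sharp order is $1/4$, provided that $\alpha+\beta>1/2$. Between the two, the exponent $\kappa(\beta)$ has a simple explanation. A weight can be adapted to $K$ grids of size about $M$ by bumps of width $1/(KM)$ and height $(KM)^{-\beta}$. This height reaches the statistical error $M^{-1/2}$ when $K=M^{\kappa(\beta)}$.

We have determined the exact order of the largest singular sets of primes, but for general integers only the exponent. We do not know whether the factor $x^\epsilon$ in Theorem~\ref{thm:upper}(b) can be dropped for $\beta<1/2$. Our theorems concern the linear functional \eqref{eq:Phi} and Gaussian data. Since $b_N$ depends only on second moments, the bounds on it apply to any centered stationary process with spectral density $f$.

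\section{Proofs}\label{sec:proofs}

We write $\lesssim$ for inequality up to a constant that may depend on fixed functions and exponents, but not on indices such as $N$, $M$ and $m$. The Fourier coefficients $\hat g(h)=(2\pi)^{-1}\int_{-\pi}^\pi g(\lambda)e^{-\mathrm ih\lambda}\dd\lambda$ of $g\in\C^\beta$ are real and even in $h$. The Fej\'er mean of order $L$ is
\[
\sigma_Lg(\lambda)=\sum_{|h|<L}\Big(1-\frac{|h|}L\Big)\hat g(h)e^{\mathrm ih\lambda}=\int_{-\pi}^\pi F_L(y)g(\lambda-y)\dd y ,
\]
where the kernel $F_L\ge0$ has integral one. We abbreviate $w_L=\sigma_Lw$ and $f_L=\sigma_Lf$. For a trigonometric polynomial $p$,
\begin{equation}\label{eq:alias}
R_N(p)=\sum_{l\ne0}\hat p(lN).
\end{equation}
The proofs of Propositions~\ref{prop:upper} and~\ref{prop:lower} come last and do not use the other results.

\subsection{Proof of Proposition~\ref{prop:criterion}}\label{sec:p1}

\paragraph{Step 1.} We write the estimator as a quadratic form. With $X=(X_1,\dots,X_N)^\top$ and $0\le m\le N$, put
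\[
Q_N(m)=\frac1N\sum_{j=0}^{N-1}w(\lambda_j)\bigg|\sum_{k=1}^mX_ke^{-\mathrm ik\lambda_j}\bigg|^2=X^\top C_mX .
\]
Here $C_N$ is the real symmetric circulant matrix with eigenvalues $w(\lambda_j)$, and $C_m$ is obtained from it by setting the rows and columns with index above $m$ to zero. If $\Gamma$ is the covariance matrix of $X$, the operator norms satisfy $\|C_m\|\le\|w\|_\infty$ and $\|\Gamma\|\le2\pi\|f\|_\infty$.

Since $\Exp|\sum_{k\le m}X_ke^{-\mathrm ik\lambda}|^2=2\pi mf_m(\lambda)$, we have $\Exp Q_N(m)=m(\Phi+b_N(m))$, where
\begin{equation}\label{eq:bias}
b_N(m)=2\pi R_N(wf_m)+\int_{-\pi}^\pi w(f_m-f)\dd\lambda,\qquad b_N(N)=b_N .
\end{equation}
By symmetry, $\Phi_N(s)$ differs from $Q_N(\lfloor sN\rfloor)/(sN)$ only by terms of modulus $2\pi N^{-1}|w(\lambda)|I_N^s(\lambda)$ with $\lambda\in\{0,\pi\}$. For these $\lambda$, $\sup_{s\in\mathbb D}I_N^s(\lambda)$ is bounded by the largest of $N$ squared centered Gaussian variables with bounded variances, and is therefore $O_{\Prob}(\log N)$. Set $Z_N(s)=N^{-1/2}\{Q_N(\lfloor sN\rfloor)-\Exp Q_N(\lfloor sN\rfloor)\}$. Then, uniformly in $s\in\mathbb D$,
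\begin{equation}\label{eq:linear}
\sqrt N\big(\Phi_N(s)-\Phi-b_N(\lfloor sN\rfloor)\big)=Z_N(s)/s+o_{\Prob}(1).
\end{equation}

\paragraph{Step 2.} We show that $Z_N\dto\tau\mathbb B$ in $\ell^\infty(\mathbb D)$. For $m=\lfloor sN\rfloor$ and $m'=\lfloor s'N\rfloor$,
\[
\operatorname{Cov}(Z_N(s),Z_N(s'))=\frac2N\operatorname{tr}(C_m\Gamma C_{m'}\Gamma).
\]
By the bounds on the operator norms, the right-hand side is locally Lipschitz in $(w,f)$ for the supremum norm, uniformly in $N$. To find its limit, we may thus assume that $w$ and $f$ are trigonometric polynomials of degree at most $L$. The $k$th diagonal entry of $C_m\Gamma C_{m'}\Gamma$ then equals $2\pi\int w^2f^2$ for $4L<k\le\min(m,m')-4L$. It vanishes for $k>\min(m,m')+L$, and the other $O(L)$ diagonal entries are bounded. Hence the covariance tends to $\tau^2\min(s,s')$.

A fixed linear combination of values of $Z_N$ has the law of $N^{-1/2}\sum_{k\le N}a_{N,k}(\xi_k^2-1)$, with independent standard normal $\xi_k$ and bounded $a_{N,k}$. Its cumulant of order $r\ge3$ is $O(N^{1-r/2})$, so the finite-dimensional distributions converge.

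Each row of $C_N$ has Euclidean norm at most $\|w\|_\infty$. For $m<m'$, the squared Frobenius norm of $C_{m'}-C_m$ is therefore at most $2(m'-m)\|w\|_\infty^2$, which gives $\operatorname{Var}(Q_N(m')-Q_N(m))\lesssim m'-m$. The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. Thus
\[
\Exp|Z_N(m'/N)-Z_N(m/N)|^4\lesssim\big((m'-m)/N\big)^2 .
\]
By Kolmogorov's criterion, the polygonal interpolations of $Z_N$ are tight. They differ from $Z_N$ by at most its largest jump, whose fourth moment is $O(1/N)$.

\paragraph{Step 3.} Let $\alpha+\beta>1/2$. After decreasing $\alpha$, we may assume that $1/2<\alpha+\beta<1$. Define
\[
g_M=(w-w_M)f_M .
\]
We claim that, uniformly for $M<N\le2M$ and $\lfloor N/2\rfloor\le m\le N$,
\begin{equation}\label{eq:reduction}
b_N(m)=2\pi R_N(g_M)+O(M^{-\alpha-\beta}).
\end{equation}
The Cauchy--Schwarz inequality on dyadic blocks and Lemma~\ref{lem:fejer}(b) give
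\begin{equation}\label{eq:cesaro}
\sum_h|\hat w(h)\hat f(h)|\min\Big(1,\frac{|h|}m\Big)\lesssim\sum_{k\ge0}2^{-k(\alpha+\beta)}\min\Big(1,\frac{2^k}m\Big)\lesssim m^{-\alpha-\beta}.
\end{equation}
By Parseval's identity, this bounds the integral in \eqref{eq:bias}. Next, write
\[
wf_m=g_M+(w-w_M)(f_m-f_M)+w_Mf_m .
\]
The middle term is uniformly $O(M^{-\alpha-\beta})$ by Lemma~\ref{lem:fejer}(a). The last term has degree below $2N$, so \eqref{eq:alias} gives
\[
R_N(w_Mf_m)=2\sum_{0<h<N}\hat w_M(h)\hat f_m(N-h).
\]
As $M,m\le N$, we have $|\hat w_M(h)|\le|\hat w(h)|(N-h)/N$ and $|\hat f_m(N-h)|\le|\hat f(N-h)|\,h/N$. Hence, by Lemma~\ref{lem:fejer}(b),
\begin{equation}\label{eq:wrap}
|R_N(w_Mf_m)|\le2\bigg(\sum_{0<h<N}\frac{h^2}{N^2}\hat w(h)^2\bigg)^{1/2}\bigg(\sum_{0<h<N}\frac{h^2}{N^2}\hat f(h)^2\bigg)^{1/2}\lesssim N^{-\alpha-\beta}.
\end{equation}
This proves \eqref{eq:reduction}.

\paragraph{Step 4.} The normal limit in (a) follows from \eqref{eq:linear} and Step~2 with $s=1$. If $G$ is the standard normal distribution function, it implies
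\[
\Prob(T_N>0)=\Prob(\Phi_N(1)>\Phi)=G(\sqrt Nb_N/\tau)+o(1).
\]
Along a regular set the left-hand side tends to $1/2$, so $\sqrt Nb_N\to0$. This proves (a).

Now let $\alpha+\beta>1/2$. By \eqref{eq:reduction}, $b_N(\lfloor sN\rfloor)-b_N=o(N^{-1/2})$ uniformly in $s$, and \eqref{eq:fclt} follows. The variable $V$ is almost surely positive, and it is independent of $\mathbb B(1)$ because it is a functional of the Brownian bridge. If $\sqrt Nb_N\to\mu\in\R$ along a set, the continuous mapping theorem gives
\[
T_N\dto\frac{\mathbb B(1)+\mu/\tau}V
\]
along that set. If $\sqrt N|b_N|\to\infty$, then $|T_N|\to\infty$ in probability. With (a), this proves the criterion for regularity. On a singular set, $0$ is not a limit point of $\sqrt Nb_N$. For $\mu\ne0$ we have
\[
\Prob(|\mathbb B(1)+\mu/\tau|\le qV)<\Prob(|\mathbb B(1)|\le qV),
\]
as is seen by conditioning on $V$. Passing to subsequences along which $\sqrt Nb_N$ converges in $[-\infty,\infty]$ completes the proof of (b).

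\paragraph{Step 5.} To verify Remark~\ref{rem:smooth}(a), replace $w$ by $w_N$ in the estimator. Steps~1 and~2 still apply, since $\|w_N-w\|_\infty\to0$. The bias becomes $2\pi R_N(w_Nf_m)+\int(w_Nf_m-wf)$. The first term is covered by \eqref{eq:wrap} with $M=N$. The second is covered by \eqref{eq:cesaro}, because
\[
0\le1-(1-|h|/N)_+(1-|h|/m)_+\le2\min(1,|h|/m).
\]
So the bias is $o(N^{-1/2})$ uniformly in $m$, and Step~4 applies. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

For $N\ge2$, let $M$ be the power of two with $M<N\le2M$. By Proposition~\ref{prop:criterion}(b) and \eqref{eq:reduction}, a set is regular if and only if $\sqrt NR_N(g_M)\to0$ along it. Bernstein's inequality gives $|f_M(x)-f_M(y)|\le\|f\|_\infty\min(2,M|x-y|)$, and hence $[f_M]_\beta\lesssim M^\beta$. Therefore
\[
[g_M]_\beta\lesssim[w-w_M]_\beta+M^\beta\|w-w_M\|_\infty .
\]
By Lemma~\ref{lem:fejer}(a), this is bounded, and it tends to zero if $w\in\C_0^\beta$.

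\medskip\noindent(a) We have $|R_N(g_M)|\le2\|g_M\|_\infty\lesssim M^{-\beta}=o(N^{-1/2})$.

\medskip\noindent(b) Let $E$ be the set of $N\ge2$ with $|R_N(g_M)|>N^{-1/2}/\log N$, and suppose that $K=|E\cap(M,2M]|\ge1$. For any $\gamma\in(0,\beta)$ and $\epsilon>0$, \eqref{eq:subset} and Lemma~\ref{lem:arith}(a) give
\[
\frac{M^{-1/2}}{\log(2M)}\lesssim\Big(\frac{M^\epsilon}{KM}\Big)^\gamma,\qquad\text{so that}\qquad K\lesssim M^{\kappa(\gamma)+2\epsilon}.
\]
Summing over the dyadic blocks and letting $\gamma\uparrow\beta$ gives the bound on $E(x)$. The complement of $E$ is regular by construction.

If $A$ is a singular set of primes, then $|R_N(g_M)|\gtrsim M^{-1/2}$ for all large $N\in A$. For $\beta<1/2$, apply \eqref{eq:subset} to $A\cap(M,2M]$, where $D(N)=2$. If this set has $K\ge1$ elements, we get $M^{-1/2}\lesssim(KM)^{-\beta}$, that is, $K\lesssim M^{\kappa(\beta)}$. Summation over the blocks gives the claim.

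\medskip\noindent(c) Put $\eta_M=[g_M]_{1/4}+1/M$, which tends to zero. By \eqref{eq:block} and Markov's inequality, at most $O(\eta_M^{1/2}M)$ integers $N\in(M,2M]$ satisfy $|R_N(g_M)|>\eta_M^{1/2}M^{-1/2}$. These integers form a set of density zero, whose complement is regular. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:p3}

We take $w=1+cg$, with $g$ from Proposition~\ref{prop:lower} and $c>0$ so small that $1/2\le w\le3/2$. Since $f=1/(2\pi)$ is constant, Proposition~\ref{prop:criterion}(b) applies, and \eqref{eq:bias} gives $b_N=cR_N(g)$. It thus suffices to show that $\sqrt N|R_N(g)|$ is bounded away from zero on $A$, and that it tends to infinity in cases (b) and (c).

Cases (a) and (b) follow from parts (b) and (c) of Proposition~\ref{prop:lower} with $\beta=1/4$. For the other cases we use part (a), and write $H=\sum_{n\in A,\,n\le N}n\le NA(N)$. In case (c), $H\lesssim N^{1/(2\beta)-\epsilon}$, so
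\[
\sqrt N|R_N(g)|\gtrsim\theta(N)^{1+\beta}N^{\beta\epsilon}\to\infty
\]
by Lemma~\ref{lem:arith}(a). In cases (d) and (e), $\theta(N)\ge1/2$ and $H\lesssim N^{1/(2\beta)}$, so $\sqrt N|R_N(g)|\gtrsim1$. \hfill\qed

\subsection{Proof of Corollary~\ref{cor:class}}

The classes $\C^\beta$ decrease with $\beta$. All claims therefore follow from the two theorems, except for the necessity of $\alpha+\beta>1/2$ in (b). For this we may assume that $\alpha+\beta=1/2$. Take the Weierstrass functions
\[
w(\lambda)=1+c\sum_{k\ge0}2^{-k\beta}\cos(2^k\lambda),\qquad
2\pi f(\lambda)=1+c\sum_{k\ge0}2^{-k\alpha}\cos(2^k\lambda),
\]
which belong to $\C^\beta$ and $\C^\alpha$ and are positive for small $c>0$. Then
\[
\int_{-\pi}^\pi w(f_N-f)\dd\lambda=-\frac{c^2}2\sum_{k\ge0}2^{-k/2}\min\Big(1,\frac{2^k}N\Big)\le-\frac{c^2}2(2N)^{-1/2}.
\]
The terms of $w$ with $2^k>N^{1/\beta}$ contribute $O(1/N)$ to $R_N(wf_N)$. By \eqref{eq:alias}, the others contribute nothing unless $N$ divides a non-zero integer $2^k$ or $2^k\pm2^l$ with $2^k,2^l\le N^{1/\beta}$. For $N\le x$ there are $O(\log^2x)$ such integers, each with $O(x^\epsilon)$ divisors for every $\epsilon>0$. Hence $\limsup\sqrt Nb_N<0$ outside a set of density zero. By Proposition~\ref{prop:criterion}(a), every regular set has density zero. \hfill\qed

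\subsection{Proof of Corollary~\ref{cor:whittle}}

Here $w=1/f\in\C^\alpha$, $\Phi=2\pi$ and $\tau^2=8\pi^2$. By Proposition~\ref{prop:criterion}(a), \eqref{eq:whittle} holds along a set if and only if $\sqrt Nb_N\to0$ along it. So (a) follows from Theorem~\ref{thm:upper}(b) with $\beta=\alpha$.

For (b) with $\alpha<1/2$, let $A$ consist of $\lceil M^{\kappa(\alpha)}\rceil$ primes from each sufficiently large dyadic block $(M,2M]$. For (b) with $\alpha=1/2$, let $A=\{2,4,8,\dots\}$. For (c), let $A=\N$ and $\alpha=1/4$. In each case, Section~\ref{sec:p3} provides $g\in\C^\alpha\subset\C^{1/4}$ with $|R_N(g)|\ge N^{-1/2}$ on $A$, after multiplication by a constant.

Put $f=e^{cg}$ with $0<2c\|g\|_\infty\le1$. Since $|e^z-1-z|\le z^2$ for $|z|\le1$, Lemma~\ref{lem:fejer}(a) gives
\[
\frac{f_N(\lambda)}{f(\lambda)}=\int_{-\pi}^\pi F_N(y)\,e^{c(g(\lambda-y)-g(\lambda))}\dd y=1+c(\sigma_Ng-g)(\lambda)+O(c^2N^{-1/2}),
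\]
uniformly in $\lambda$ and $c$. By \eqref{eq:alias}, the average of $\sigma_Ng$ over the Fourier frequencies is $\hat g(0)$. Averaging the last display over these frequencies therefore yields
\[
\frac{b_N}{2\pi}=-cR_N(g)+O(c^2N^{-1/2}).
\]
For small $c$, it follows that $\sqrt N|b_N|\ge\pi c$ on $A$. \hfill\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

In this proof and the next, we rescale the circle to $\mathbb T=\R/\Z$. Let $G_N=N^{-1}\Z/\Z$, and let $\mu_N$ be the uniform distribution on $G_N$. We use the following fact. If $N$ and $N'$ have greatest common divisor $d$ and least common multiple $\ell=NN'/d$, then
\begin{equation}\label{eq:group}
(x,y)\mapsto x-y\quad\text{maps $G_N\times G_{N'}$ onto $G_\ell$ and is $d$-to-one.}
\end{equation}
We may assume that $[g]_\beta=1$. Let $K=|A|$, let $e_N\in\{-1,1\}$ satisfy $e_NR_N(g)=|R_N(g)|$, and put $\nu=K^{-1}\sum_{N\in A}e_N\mu_N$. The total variation of $\nu$ is at most one, and the average to be bounded is $\int(g-\int g)\dd\nu$.

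\paragraph{Step 1.} We decompose $g$ into scales $\delta\in\Delta=\{2^{-k}:k\ge1\}$. On $\R$, define
\[
p_\delta(x)=\frac1\delta\Big(1-\frac{|x|}\delta\Big)_+,\qquad
\Psi_\delta=p_\delta-p_{2\delta},\qquad
\psi_\delta=\frac{\mathbf 1_{[0,\delta)}-\mathbf 1_{[-\delta,0)}}{2\delta}.
\]
Then $\Psi_\delta$ is the autocorrelation $\psi_\delta*\psi_\delta(-\,\cdot)$, since both have the Fourier transform $\sin^4(\pi\delta\xi)/(\pi\delta\xi)^2$. We have $g*p_1=\int g$, and $g*p_\delta\to g$ uniformly as $\delta\to0$. Hence $g-\int g=\sum_{\delta\in\Delta}g*\Psi_\delta$. As $\|g*\psi_\delta\|_\infty\le\delta^\beta$, we obtain
\begin{equation}\label{eq:scales}
\frac1K\sum_{N\in A}|R_N(g)|=\sum_{\delta\in\Delta}\int_{\mathbb T}(g*\psi_\delta)(\psi_\delta*\nu)\dd x\le\sum_{\delta\in\Delta}\delta^\beta\|\psi_\delta*\nu\|_1 .
\end{equation}
Norms are taken on $\mathbb T$, and always $\|\psi_\delta*\nu\|_1\le1$.

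The function $\Psi_\delta$ vanishes for $|x|\ge2\delta$, and $\Psi_\delta(0)=1/(2\delta)$. It has integral zero and total variation at most $3/\delta$, so for every $\ell\in\N$,
\begin{equation}\label{eq:bv}
\bigg|\frac1\ell\sum_{k\in\Z}\Psi_\delta(k/\ell)\bigg|\le\frac3{\delta\ell}.
\end{equation}
With the periodization $\Psi^\circ_\delta=\sum_{n\in\Z}\Psi_\delta(\cdot+n)$, every finitely supported signed measure $\nu'$ satisfies
\begin{equation}\label{eq:energy}
\|\psi_\delta*\nu'\|_2^2=\sum_{x,y}\Psi^\circ_\delta(x-y)\,\nu'\{x\}\,\nu'\{y\}.
\end{equation}

\paragraph{Step 2.} We prove \eqref{eq:subset}. For $N\in A$,
\[
\sum_{N'\in A}\gcd(N,N')\le\sum_{d\mid N}d\cdot\frac{2M}d=2MD(N).
\]
By \eqref{eq:group}, \eqref{eq:bv} and \eqref{eq:energy},
\[
\|\psi_\delta*\nu\|_2^2\le\frac3{K^2\delta}\sum_{N,N'\in A}\frac{\gcd(N,N')}{NN'}\le\frac{\delta_0}\delta,\qquad\delta_0:=\frac{6\max_{N\in A}D(N)}{KM}.
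\]
So \eqref{eq:scales} is at most $\sum_{\delta\in\Delta}\delta^\beta\min\{1,(\delta_0/\delta)^{1/2}\}$, which is $\lesssim\delta_0^\beta$ because $0<\beta<1/2$.

\paragraph{Step 3.} For \eqref{eq:block}, let $A$ be the whole block, so that $K=M$. The second moment in Step~2 is inflated by fractions with small denominators, which lie on many grids. These fractions carry little mass and are isolated, which allows us to remove them.

Fix $\delta\in\Delta$ with $t:=M^2\delta\ge1$, and put $q_0=1/(4M\delta)=M/(4t)$. An atom $x$ of $\nu$ with reduced denominator $q$ has $q\le2M$ and lies on at most $2M/q$ of the grids. Hence
\begin{equation}\label{eq:atom}
|\nu\{x\}|\le\frac2{qM}.
\end{equation}
Write $\nu=\nu_0+\nu_1$, where $\nu_0$ is the restriction of $\nu$ to the fractions with $q\le q_0$. There are at most $q$ fractions with denominator $q$, so \eqref{eq:atom} gives
\[
\|\psi_\delta*\nu_0\|_1\le\frac{2q_0}M=\frac1{2t}.
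\]
An atom of $\nu_0$ has distance at least $1/(2Mq_0)=2\delta$ from every other atom of $\nu$. It therefore contributes nothing to the terms with $x\ne y$ in \eqref{eq:energy}, and
\begin{equation}\label{eq:split}
\|\psi_\delta*\nu_1\|_2^2=\frac1{2\delta}\sum_x\nu_1\{x\}^2+\sum_{x\ne y}\Psi^\circ_\delta(x-y)\,\nu\{x\}\,\nu\{y\}.
\end{equation}
Note that the last sum involves the full measure $\nu$.

By \eqref{eq:atom}, the first term in \eqref{eq:split} is at most
\[
\frac2{\delta M^2}\sum_{q_0<q\le2M}\frac1q\le\frac{2(1+\log(8t))}t .
\]
Since $\Psi_\delta$ vanishes at the non-zero integers, \eqref{eq:group} shows that the second term equals
\[
\frac1{M^2}\sum_{N,N'\in A}e_Ne_{N'}\,\frac1\ell\sum_{k\ne0}\Psi_\delta(k/\ell),\qquad \ell=\frac{NN'}d,\quad d=\gcd(N,N').
\]
The inner sum vanishes unless $\ell>1/(2\delta)$, which forces $d<8t$. By \eqref{eq:bv}, we always have
\[
\bigg|\frac1\ell\sum_{k\ne0}\Psi_\delta(k/\ell)\bigg|\le\frac4{\delta\ell}\le\frac{4d}t .
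\]
At most $(2M/d)^2$ pairs have greatest common divisor $d$. The second term is thus at most $16t^{-1}\sum_{d<8t}d^{-1}\le16(1+\log(8t))/t$ in modulus. Altogether,
\[
\|\psi_\delta*\nu\|_1\le\frac1{2t}+\Big(\frac{18(1+\log(8t))}t\Big)^{1/2}.
\]
We use this bound in \eqref{eq:scales} for $\delta\ge M^{-2}$, where $\delta^\beta=M^{-2\beta}t^\beta$, and the bound $1$ for $\delta<M^{-2}$. Since $0<\beta<1/2$, both sums are $\lesssim M^{-2\beta}$. \hfill\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Step 1.} We begin with a general construction. Let $N_1,N_2,\dots$ be positive integers such that
\begin{equation}\label{eq:order}
N_i\nmid N_l\qquad\text{whenever }l<i,
\end{equation}
let $H_i=N_1+\dots+N_i$, and let $c_i\in(0,1]$. We construct $g\in\C^\beta$ with
\begin{equation}\label{eq:construct}
|R_{N_i}(g)|\ge\tfrac18\,c_i\,\theta(N_i)^{1+\beta}H_i^{-\beta}\qquad\text{for all }i,
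\end{equation}
and such that $g\in\C_0^\beta$ if $c_i\to0$.

Put $\rho_i=\theta(N_i)/(4H_i)\le1/(4N_i)$. Let $P_i$ be the set of reduced fractions $a/N_i\in\mathbb T$ that have distance at least $\rho_i$ from all the grids $G_{N_l}$ with $l<i$. By \eqref{eq:order}, no reduced fraction $a/N_i$ lies on one of these grids. The group $G_\ell$ has at most $2\rho_i\ell$ non-zero points within distance $\rho_i$ of zero. By \eqref{eq:group}, the grid $G_{N_l}$ therefore excludes at most $2\rho_iN_iN_l$ fractions. In total, at most $2\rho_iN_iH_i=\varphi(N_i)/2$ are excluded, so
\[
|P_i|\ge\varphi(N_i)/2,\qquad P_i=-P_i .
\]

The function $\chi(x)=(1-|x|)_+(1-3|x|)$ is even and Lipschitz, with $|\chi|\le1=\chi(0)$ and $\int\chi=0$. Define
\[
u_i(x)=c_i\rho_i^\beta\sum_{y\in P_i}\chi\big(\operatorname{dist}(x,y)/\rho_i\big).
\]
Then $u_i$ is even, has integral zero and vanishes on $G_{N_l}$ for $l<i$. On $G_{N_i}$ it equals $c_i\rho_i^\beta\mathbf 1_{P_i}$. Consequently,
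\begin{equation}\label{eq:triangular}
R_{N_l}(u_i)=0\quad(l<i),\qquad R_{N_i}(u_i)\ge\tfrac12c_i\,\theta(N_i)\rho_i^\beta .
\end{equation}
Choose signs $e_i\in\{-1,1\}$ recursively so that $e_iR_{N_i}\big(\sum_{l<i}e_lu_l\big)\ge0$, and put $g=\sum_ie_iu_i$.

\paragraph{Step 2.} We check convergence and smoothness. Let $J_k$ be the finite set of indices $i$ with $2^{-k-1}<\rho_i\le2^{-k}$. Put $U_k=\sum_{i\in J_k}e_iu_i$ and $\bar c_k=\max_{i\in J_k}c_i$, with $\bar c_k=0$ if $J_k$ is empty.

Any two centers of bumps in $U_k$ are more than $2^{-k-1}$ apart. For different indices this follows from the definition of $P_i$, and for the same index from $1/N_i\ge\rho_i$. Each point thus lies in the support of at most five of these bumps. Hence $\sum_{i\in J_k}|u_i|\le5\bar c_k2^{-k\beta}$, and $U_k$ has Lipschitz constant $\lesssim\bar c_k2^{k(1-\beta)}$. So the series for $g$ converges absolutely and uniformly, and
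\[
|g(x)-g(y)|\lesssim\sum_k\bar c_k\,2^{-k\beta}\min(1,2^k|x-y|)\lesssim|x-y|^\beta .
\]
If $c_i\to0$, then $\bar c_k\to0$ and the sum is $o(|x-y|^\beta)$. By \eqref{eq:triangular} and the choice of signs, $|R_{N_i}(g)|\ge R_{N_i}(u_i)$, which proves \eqref{eq:construct}.

The increasing enumeration of $A$ satisfies \eqref{eq:order}. Taking $c_i=1$ and multiplying $g$ by $8$ proves (a).

\paragraph{Step 3.} For (b) we must remove the factor $\theta(N)^{1+\beta}$. We do so by placing the integers with small $\theta(N)$ earlier in the enumeration, so that they receive wider bumps. Let $r=(1+\beta)/(2\beta)$, and choose $p_0$ such that $p(1-1/p)^r>1$ for all primes $p>p_0$. Define
\[
v(n)=n\prod_{p\mid n,\ p>p_0}(1-1/p)^r,\qquad\text{so that}\qquad n\,\theta(n)^r\le v(n)\lesssim n\,\theta(n)^r .
\]
Multiplying $n$ by a prime strictly increases $v(n)$. Also $v(n)\ge1$, and $v(n)\to\infty$ by Lemma~\ref{lem:arith}(a). Any infinite set can therefore be enumerated in non-decreasing order of $v$, and this enumeration satisfies \eqref{eq:order}.

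Let $y\ge1$ and $k\ge0$. If $v(n)\le y$ and $n>2^ky$, then $\theta(n)^{-r}>2^k$. By Lemma~\ref{lem:arith}(b),
\begin{equation}\label{eq:dyadic}
\sum_{\substack{2^ky<n\le2^{k+1}y\\ v(n)\le y}}n\ \le\ 2^{k+1}y\cdot2^{-3k}\sum_{n\le2^{k+1}y}\theta(n)^{-3r}\ \lesssim\ 2^{-k}y^2 .
\end{equation}
The integers $n\le y$ sum to at most $y^2$, so $\sum_{v(n)\le y}n\lesssim y^2$. For the enumeration of $\N$, this gives
\[
H_i\lesssim v(N_i)^2\lesssim N_i^2\,\theta(N_i)^{2r}.
\]
Since $2r\beta=1+\beta$, \eqref{eq:construct} with $c_i=1$ yields $|R_{N_i}(g)|\gtrsim N_i^{-2\beta}$. Multiplying $g$ by a constant proves (b).

\paragraph{Step 4.} Let $A$ have density zero, and enumerate it according to $v$. For each fixed $k$, the part of the sum in \eqref{eq:dyadic} with $n\in A$ is at most $2^{k+1}yA(2^{k+1}y)=o(y^2)$. The elements of $A$ up to $y$ also sum to $o(y^2)$. By \eqref{eq:dyadic} and dominated convergence in $k$, it follows that $H_i=o(v(N_i)^2)$. Hence
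\[
\omega_i:=N_i^{2\beta}\,\theta(N_i)^{1+\beta}H_i^{-\beta}\to\infty .
\]
Taking $c_i=\min(1,\omega_i^{-1/2})$ in \eqref{eq:construct} proves (c). \hfill\qed

\appendix

\section{Auxiliary Results}\label{sec:aux}

The following facts are classical, and we include the short arguments.

\begin{lemma}\label{lem:fejer}
Let $0<\gamma<1$, $g\in\C^\gamma$ and $L\in\N$.
\begin{itemize}
\item[\rm(a)] We have $\int_{-\pi}^\pi F_L(y)|y|^\gamma\dd y\lesssim L^{-\gamma}$, $\|g-\sigma_Lg\|_\infty\lesssim L^{-\gamma}$ and $[\sigma_Lg]_\gamma\le[g]_\gamma$. If $g\in\C_0^\gamma$, then $L^\gamma\|g-\sigma_Lg\|_\infty\to0$ and $[g-\sigma_Lg]_\gamma\to0$ as $L\to\infty$.
\item[\rm(b)] $\sum_h\min(1,|h|/L)^2\,\hat g(h)^2\lesssim L^{-2\gamma}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first two bounds follow from $F_L(y)\lesssim\min\{L,(Ly^2)^{-1}\}$. The third holds because $\sigma_Lg$ is an average of translates of $g$. Now let $g\in\C_0^\gamma$ and $\epsilon>0$, and choose $\delta$ such that $|g(x)-g(y)|\le\epsilon|x-y|^\gamma$ for $|x-y|\le\delta$. Splitting the convolution at $|y|=\delta$ gives $\|g-\sigma_Lg\|_\infty\lesssim\epsilon L^{-\gamma}+(L\delta)^{-1}$. Considering $|x-y|\le\delta$ and $|x-y|>\delta$ separately gives $[g-\sigma_Lg]_\gamma\le2\epsilon+2\delta^{-\gamma}\|g-\sigma_Lg\|_\infty$. Both limits follow.

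(b) By Parseval's identity, the sum is the mean square of $g-\sigma_Lg$, so (a) applies.
\end{proof}

\begin{lemma}\label{lem:arith}
\begin{itemize}
\item[\rm(a)] For every $\epsilon>0$, $\theta(n)^{-1}\le D(n)\lesssim n^\epsilon$.
\item[\rm(b)] For every $a>0$, $\sum_{n\le x}\theta(n)^{-a}\lesssim x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\theta(n)^{-1}=\prod_{p\mid n}(1-1/p)^{-1}\le\prod_{p\mid n}2\le D(n)$. The second inequality is the divisor bound (Hardy and Wright, 1979, Theorem~315).

(b) Write $\theta(n)^{-a}=\prod_{p\mid n}(1+z_p)$, where $0\le z_p=(1-1/p)^{-a}-1\lesssim1/p$. Expanding the product and summing over $n\le x$ gives at most $x\prod_p(1+z_p/p)$, and this product converges.
\end{proof}

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aistleitner, C. (2013). Metric number theory, lacunary series and systems of dilated functions. arXiv:1306.3315.
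\item Bakhvalov, N.~S. (1961). An estimate of the mean remainder term in quadrature formulae (in Russian). \emph{Zh. Vychisl. Mat. Mat. Fiz.} 1, 64--77.
\item Brockwell, P.~J. and R.~A. Davis (1991). \emph{Time Series: Theory and Methods} (2nd ed.). Springer.
\item Dette, H. and S. K\"uhnert (2026). Self-normalization for spectral density integrals. arXiv preprint, August 2026.
\item Duffin, R.~J. and A.~C. Schaeffer (1941). Khintchine's problem in metric Diophantine approximation. \emph{Duke Math. J.} 8, 243--255.
\item G\'al, I.~S. (1949). A theorem concerning Diophantine approximations. \emph{Nieuw Arch. Wisk.} 23, 13--38.
\item Ginovyan, M.~S. (2011). Efficient estimation of spectral functionals for Gaussian stationary models. \emph{Commun. Stoch. Anal.} 5, 211--232.
\item Giraitis, L. and H.~L. Koul (2013). On asymptotic distributions of weighted sums of periodograms. \emph{Bernoulli} 19, 2389--2413.
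\item Hannan, E.~J. (1973). The asymptotic theory of linear time-series models. \emph{J. Appl. Probab.} 10, 130--145.
\item Hardy, G.~H. and E.~M. Wright (1979). \emph{An Introduction to the Theory of Numbers} (5th ed.). Oxford University Press.
\item Kritzer, P., F.~Y. Kuo, D. Nuyens, and M. Ullrich (2019). Lattice rules with random $n$ achieve nearly the optimal $\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension. \emph{J. Approx. Theory} 240, 96--113.
\item Lobato, I.~N. (2001). Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.} 96, 1066--1076.
\item Nuyens, D. and L. Wilkes (2023). A randomised lattice rule algorithm with pre-determined generating vector and random number of points for Korobov spaces with $0<\alpha\le1/2$. arXiv:2308.03138.
\item Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. Ser. B} 72, 343--366.
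\end{list}}

\end{document}
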